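# Optimal Approximation for Matrix Completion With Radius Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix with $n$ rows and missing entries, one wants to complete it so that all rows are within Hamming distance $d$ of a center string. This NP-hard problem is also called Closest String with Wildcards. We determine, including the leading constant, which radius can be guaranteed in polynomial time.

If $\ln n\le\gamma d$, then the optimal approximation ratio is the root $\alpha\in(1,2)$ of $\alpha\ln\alpha+(2-\alpha)\ln(2-\alpha)=\gamma$, or 2 if there is none, unless P = NP. If $d\ge n^\tau$, then the optimal additive error is $\sqrt{(1-\tau)\,d\ln n}$, unless NP ⊆ BPP. The latter bound is tight already for the classical Closest String problem.

We also determine the optimal ratio for every finite scoring table and every $\gamma$. It is always reached, up to any $\varepsilon>0$, by rounding a linear program column by column. As consequences, the Raghavan–Thompson bound for min-max integer programs is optimal, and a scoring table admits an approximation scheme exactly if it is fixed-parameter tractable with respect to the radius.

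## 1 Introduction

Categorical data often comes with unknown or only partly known entries. A basic way of summarizing such data is to find one string that is close to every record. Koana, Froese, and Niedermeier [14] studied this task as a matrix completion problem, following Hermelin and Rozenberg [13]. Their exact algorithms are efficient when, for instance, both the radius and the number of missing entries per row are small. We ask how close to the optimum one can get in polynomial time without such assumptions.

We allow arbitrary ways of comparing an entry with a letter. A *scoring table* is a finite set $\Gamma$ of functions $f\colon\Sigma\to\{0,1,2,\dots\}$ on a finite alphabet $\Sigma$. The entries of the input matrix $\mathbf S$ are functions from $\Gamma$. For $v\in\Sigma^\ell$, let
$$\delta(v,\mathbf S[i])=\sum_{j=1}^{\ell}\mathbf S[i,j](v[j]),\qquad \delta(v,\mathbf S)=\max_i\delta(v,\mathbf S[i]).$$

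> **Minimum Radius Matrix Completion ($\Gamma$-MinRMC)**
> **Input:** A matrix $\mathbf S\in\Gamma^{n\times\ell}$ and $d\in\mathbb N$.
> **Question:** Is there a center $v\in\Sigma^\ell$ with $\delta(v,\mathbf S)\le d$?

> **Minimum Local Radius Matrix Completion ($\Gamma$-MinLRMC)**
> **Input:** A matrix $\mathbf S\in\Gamma^{n\times\ell}$ and $d\in\mathbb N$.
> **Question:** Is there such a center that also satisfies $\delta(v,\mathbf S[i])=0$ for some $i$?

In the *Hamming table*, a known entry $a$ has cost zero at $a$ and cost one elsewhere, and a missing entry is the zero function. This gives the problems MinRMC and MinLRMC of [14]. Without missing entries, MinRMC is Closest String. Other tables describe substitution costs, ambiguous nucleotides, the dummy character of [14], and Farthest String.

An algorithm *guarantees radius $D$* if it always either returns a center of radius at most $D$ (a local one, for the local problem) or correctly answers No. The *density* of an instance is $(\ln n)/d$.

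**Related work.** MinRMC is NP-hard for $d=2$ [13] and solvable in linear time for $d=1$ [14]. Over a fixed alphabet it is solvable in $O^*(2^{O(d+k)})$ time, where $k$ is the maximum number of missing entries per row [14]. Recent work on exact algorithms includes structural parameterizations [22] and an optimal algorithm for binary Closest String [10].

Randomized rounding, due to Raghavan and Thompson [20, 21], guarantees radius $\alpha d$ at density $\gamma$, where $\alpha\ln\alpha-\alpha+1=\gamma$. Ben-Dor et al. [3] applied this method to Closest String. For small density it gives about $d+\sqrt{2d\ln n}$. Closest String has a polynomial-time approximation scheme (PTAS) [17], but presumably no efficient one [7].

With missing entries, hardness of every ratio below 2 is implicit in the $(2+\varepsilon)$-SAT theorem of Austrin, Guruswami, and Håstad [1]. Brandts, Wrochna, and Živný [4] extended that theorem to set-valued literals. Charikar, Newman, and Nikolov [5] proved hardness results for discrepancy that are tight up to constant factors. Our reductions start from a theorem of Guruswami and Lee [12] on hypergraph coloring.

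**Our contributions.** Table 1 lists the approximation results. For $0<\gamma<2\ln 2$, let $h(\gamma)$ be the root $\alpha\in(1,2)$ of
$$\alpha\ln\alpha+(2-\alpha)\ln(2-\alpha)=\gamma,$$
and let $h(\gamma)=2$ for $\gamma\ge 2\ln2$.

*Table 1. Optimal polynomial-time guarantees, up to an arbitrarily small change of the leading constant. All results hold for both radius and local radius. The numbers $\rho_\Gamma(\gamma)$ and $\rho_\Gamma$ are defined in Section 4.*

| Table | Instances | Optimal guarantee | Algorithm | Lower bound |
|---|---|---|---|---|
| Hamming | $\ln n\le\gamma d$ | $h(\gamma)\,d$ | Theorem 4 | Corollary 10 |
| Hamming | $d\ge n^\tau$ | $d+\sqrt{(1-\tau)d\ln n}$ | Theorem 12 | Theorem 13 |
| any $\Gamma$ | $\ln n\le\gamma d$ | $\rho_\Gamma(\gamma)\,d$ | Theorem 7 | Theorem 9 |
| any $\Gamma$ | all | $\rho_\Gamma\, d$ | Theorem 7 | Theorem 9 |

At density $1/2$, for example, threshold rounding gives ratio 2 and randomized rounding gives about 2.16. The optimal ratio is $h(1/2)\approx1.68$.

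The general theorem has two further consequences. For unrestricted min-max programs with 0/1 costs, the Raghavan–Thompson bound cannot be improved at any fixed density (Corollary 11). Moreover, we characterize the tables that are fixed-parameter tractable with respect to $d$ (Corollary 15). Koana et al. noted that the halving argument of Ma and Sun [19] survives dummy characters but fails for missing entries. Our characterization identifies exactly which entries cause such a failure.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $q=|\Sigma|$, and we assume $n,q\ge2$ and $d\ge1$. Let $W\ge1$ bound the values in $\Gamma$. The table is fixed, except that the Hamming algorithms allow $\Sigma$ to be part of the input. The $O^*$-notation hides polynomial factors.

Let $\Delta(Z)$ be the set of probability distributions on $Z\subseteq\Sigma$, and put $f(p)=\sum_a p(a)f(a)$. A *fractional center* is a sequence $p_1,\dots,p_\ell\in\Delta(\Sigma)$. Its radius $\max_i\sum_j\mathbf S[i,j](p_j)$ can be minimized by linear programming.

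For $\lambda>0$, the *soft cost* of a distribution $r$ is
$$f^\lambda(r)=\frac1\lambda\ln\sum_a r(a)e^{\lambda f(a)}=\max_t\Big(f(t)-\frac{\mathrm{KL}(t\|r)}{\lambda}\Big).\tag{1}$$
Here $t$ ranges over distributions on the support of $r$, and $\mathrm{KL}(t\|r)=\sum_a t(a)\ln(t(a)/r(a))$. The second equality is the Gibbs variational principle. It shows that $f^\lambda(r)\ge f(r)$ and that $f^\lambda(r)$ is nondecreasing in $\lambda$.

**Lemma 1** (Raghavan [20]). *Given $r_1,\dots,r_\ell\in\Delta(\Sigma)$ and $\lambda>0$, one can find in polynomial time a vector $v$ with $r_j(v[j])>0$ for all $j$ and*
$$\delta(v,\mathbf S)\le\max_i\sum_j\mathbf S[i,j]^\lambda(r_j)+\frac{\ln n}{\lambda}.$$

*Proof.* Let $X$ be the maximum on the right. If the letters $v[j]$ are drawn independently from $r_j$, then $\sum_i e^{\lambda\delta(v,\mathbf S[i])}$ has expectation at most $ne^{\lambda X}$. Fix the letters one by one without increasing the conditional expectation. ∎

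The computation is exact if $e^\lambda$ and the $r_j$ are rational. Otherwise, finite precision causes an additive error that can be made inverse polynomial.

A vertex set of a hypergraph is *independent* if it contains no edge.

**Theorem 2** (Guruswami and Lee [12]). *Fix integers $Q,K\ge2$ and $\eta>0$. For a $QK$-uniform hypergraph $(V,E)$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *Some coloring $\chi\colon V\to[K]$ uses every color at least $Q-1$ times in every edge.*
- ***No:*** *Every independent set has fewer than $\eta|V|$ vertices.*

In the second case, every coloring with at most $1/\eta$ colors has a monochromatic edge.

## 3 Polynomial-time algorithm for the Hamming distance

Ordinary randomized rounding is at its worst when a row collects its cost from many unlikely mismatches. We suppress these by stretching all probabilities away from $1/2$. Nonlinear rounding functions are familiar from Max-SAT [11]. The following lemma provides the one we need, for any alphabet.

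**Lemma 3.** *Let $\varphi\colon[0,1]\to\mathbb R$ be concave and differentiable, with $\varphi(0)=0$ and $\varphi'>0$. For every $p\in\Delta(\Sigma)$ there is an $r\in\Delta(\Sigma)$ such that*
$$\varphi(1-r(a))\le2\varphi(\tfrac12)\,(1-p(a))\quad\text{for all }a\in\Sigma.$$

*Proof.* Let $s=2\varphi(\frac12)/\varphi'(\frac12)$. Concavity gives $s\ge1$. Let $g(x)$ be the point of $[0,1]$ nearest to $\frac12+s(x-\frac12)$.

We claim that $\sum_a g(p(a))\le1$. On $[0,\frac12]$, the function $g$ is convex with $g(0)=0$ and $g(\frac12)=\frac12$. On this interval it is therefore superadditive and satisfies $g(x)\le x$. This proves the claim if no probability exceeds $\frac12$. If one probability equals $x>\frac12$, then the sum is at most $g(x)+g(1-x)=1$.

Take any distribution $r$ with $r(a)\ge g(p(a))$ for all $a$. If $r(a)=1$, then the required inequality is trivial. Otherwise $r(a)\ge\frac12+s(p(a)-\frac12)$, and the tangent of $\varphi$ at $\frac12$ gives
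$$\varphi(1-r(a))\le\varphi(\tfrac12)-\varphi'(\tfrac12)\,s\,(p(a)-\tfrac12)=2\varphi(\tfrac12)(1-p(a)).\qquad∎$$

**Theorem 4.** *For MinRMC and MinLRMC over any alphabet, one can guarantee in polynomial time the radius*
$$\big\lceil h(\tfrac{\ln n}{d})\,d\,\big\rceil\le\min\big\{2d,\ d+\lceil\sqrt{d\ln n}\,\rceil\big\}.$$

*Proof.* We may assume $d\le\ell$. Compute a fractional center $p$ of radius at most $d$, and answer No if there is none. Apply Lemma 3 to every $p_j$ with $\varphi(c)=\frac1\lambda\ln(1+(e^\lambda-1)c)$. A known entry $a$ in column $j$ then has soft cost
$$\varphi(1-r_j(a))\le\kappa(\lambda)(1-p_j(a)),\qquad\text{where }\ \kappa(\lambda)=\frac2\lambda\ln\frac{1+e^\lambda}{2}.\tag{2}$$
Missing entries have soft cost zero. Lemma 1 thus gives radius $\kappa(\lambda)d+(\ln n)/\lambda$.

For $1<\alpha<2$, the expression $\lambda\alpha-\lambda\kappa(\lambda)$ is maximized at $e^\lambda=\alpha/(2-\alpha)$. Its maximum is $\alpha\ln\alpha+(2-\alpha)\ln(2-\alpha)\ge(\alpha-1)^2$. Also, $\kappa(\lambda)\to2$ as $\lambda\to\infty$. Hence
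$$\inf_{\lambda>0}\big(\kappa(\lambda)+\gamma/\lambda\big)=h(\gamma)\le\min\{2,1+\sqrt\gamma\}.\tag{3}$$

Since $\kappa$ is nondecreasing, rounding $1/\lambda$ up to a multiple of $1/(4\ln n)$ costs at most $1/4$ in the radius. So it suffices to try $O(d)$ values of $\lambda$. We keep the numerical error below $1/4$, and the bound follows because the radius is an integer.

For MinLRMC, try every row and fix its known entries in the linear program. The rounding preserves point masses. ∎

## 4 Logarithmic radius and arbitrary scoring tables

A *zero set* of $\Gamma$ is a nonempty set of the form $z^{-1}(0)$ with $z\in\Gamma$. The entry $z$ acts like a missing entry as long as the center uses only letters from this set. We call $z$ *ambiguous* if its zero set $Z$ exists and no single letter of $Z$ minimizes all $f\in\Gamma$ over $Z$. Missing entries of the Hamming table are ambiguous. Known entries and dummy characters, which have cost one everywhere, are not.

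For a zero set $Z$, call $p\in\Delta(Z)$ *$(\lambda,\kappa)$-roundable* if some $r\in\Delta(Z)$ satisfies $f^\lambda(r)\le\kappa f(p)$ for all $f\in\Gamma$. Let $\kappa_\Gamma(\lambda)$ be the least $\kappa\ge1$ for which all distributions on all zero sets are $(\lambda,\kappa)$-roundable. We define
$$\rho_\Gamma(\gamma)=\inf_{\lambda>0}\big(\kappa_\Gamma(\lambda)+\gamma/\lambda\big).$$
Similarly, let $\rho_\Gamma$ be the least $\rho\ge1$ such that, for every zero set $Z$ and every $p\in\Delta(Z)$, some letter $a\in Z$ satisfies $f(a)\le\rho f(p)$ for all $f\in\Gamma$. Both least values exist by compactness.

**Lemma 5.** *We have $\rho_\Gamma(\gamma)\le\rho_\Gamma\le q$, and $\rho_\Gamma(\gamma)=\rho_\Gamma$ for $\gamma\ge q\ln q$. Moreover, $\rho_\Gamma>1$ if and only if $\Gamma$ contains an ambiguous entry.*

*Proof.* Choosing the most likely letter of $p$ shows $\rho_\Gamma\le q$. Choosing $r$ as a point mass shows $\kappa_\Gamma(\lambda)\le\rho_\Gamma$, and thus $\rho_\Gamma(\gamma)\le\rho_\Gamma$.

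The most likely letter $a$ of a distribution $r$ satisfies $f^\lambda(r)\ge f(a)-(\ln q)/\lambda$. Costs are nonnegative integers, so $f^\lambda(r)\ge(1-(\ln q)/\lambda)f(a)$. It follows that $\kappa_\Gamma(\lambda)\ge\rho_\Gamma(1-(\ln q)/\lambda)$, which gives the claimed equality.

If no entry is ambiguous, then rounding to the common minimizer shows $\rho_\Gamma=1$. Now let $Z$ be the zero set of an ambiguous entry, and consider the points $x_a=(f(a))_{f\in\Gamma}$ for $a\in Z$. Suppose that every linear functional with strictly positive coefficients had a unique minimizer among these points. By connectedness it would always be the same point. That point would minimize every coordinate, contrary to ambiguity.

So some such functional has two distinct minimizers. Choose a mixture $p$ of the two whose point $x_p=(f(p))_f$ differs from all $x_a$. A coordinatewise inequality $x_a\le x_p$ would force $x_a=x_p$. Hence $\rho_\Gamma>1$. ∎

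A local center takes each of its letters from a known zero set. An arbitrary center may leave the zero sets of the first row in up to $d$ columns. The next lemma removes this difference.

**Lemma 6.** *For fixed $0<\eta\le\frac12$, one can in $O^*(2^{O(d)})$ time either correctly answer No or find a fractional center of radius at most $(1+(W+2)\eta)d$ in which every $p_j$ is a point mass or is supported on a zero set.*

*Proof.* For a fractional center $p$, let $o_j$ be the mass of $p_j$ on letters where $\mathbf S[1,j]$ is positive. Radius at most $d$ implies $\sum_j o_j\le d$.

We build a search tree in which every node has a set $G$ of columns with fixed letters. Initially $G=\emptyset$. At a node, minimize $\sum_{j\notin G}o_j^2$ over the fractional centers of radius at most $d$ that respect the fixed letters. This convex quadratic program is solvable in polynomial time [15]. If it is infeasible, then discard the node.

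Suppose that the minimum is at most $\eta^3d$. Then at most $\eta d$ columns outside $G$ have $o_j>\eta$. Give them arbitrary letters. In the other columns outside $G$, condition $p_j$ on the zero set of $\mathbf S[1,j]$. The radius becomes at most $d/(1-\eta)+\eta Wd$, and we are done.

Otherwise let $H=\{j\notin G\mid o_j\ge\eta^3/2\}$, so that $|H|\le2d/\eta^3$. Branch over all assignments of letters to $H$, and add $H$ to $G$. We cut the tree at depth $\lceil2/\eta^3\rceil$, so it has $2^{O(d)}$ nodes.

It remains to show that the search succeeds if a solution $v$ exists. Let $J=\{j\mid\mathbf S[1,j](v[j])>0\}$, so $|J|\le d$. Follow the branch that agrees with $v$. Since $v$ is feasible at each of its nodes, first-order optimality gives
$$\sum_{j\in J\setminus G}o_j\ge\sum_{j\notin G}o_j^2.$$
Whenever we branch, the right side exceeds $\eta^3d$. Columns outside $H$ contribute at most $\eta^3d/2$ to the left side. Thus $H$ contains more than $\eta^3d/2$ new columns of $J$. This can happen fewer than $2/\eta^3$ times. ∎

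**Theorem 7.** *Fix $\Gamma$ and $\gamma,\varepsilon>0$. For $\Gamma$-MinRMC and $\Gamma$-MinLRMC, one can guarantee in polynomial time radius $(\rho_\Gamma(\gamma)+\varepsilon)d$ at density at most $\gamma$, and radius $(\rho_\Gamma+\varepsilon)d$ on all instances. For $\Gamma$-MinLRMC, one can also guarantee $\rho_\Gamma d$.*

*Proof.* Let $\eta$ be a sufficiently small constant. For the local problem, try every row and solve the linear program with $p_j$ restricted to the zero set of its $j$-th entry.

For $\Gamma$-MinRMC, first suppose that $\ln n\le\eta^2d$. By convexity, $f^\lambda(p)\le\frac{e^{\lambda W}-1}{\lambda W}f(p)$. Applying Lemma 1 with $\lambda=\ln(1+\eta)$ to a fractional center of radius at most $d$ gives radius $(1+O(\eta))d$. If instead $\ln n>\eta^2d$, then Lemma 6 runs in polynomial time.

It remains to round a fractional center whose columns are point masses or are supported on zero sets. We keep the point masses. Replacing each other $p_j$ by the letter from the definition of $\rho_\Gamma$ multiplies the radius by at most $\rho_\Gamma$. Alternatively, replace it by the distribution $r_j$ from the definition of $\kappa_\Gamma(\lambda)$, for a nearly optimal constant $\lambda$. Lemma 1 then gives radius $(1+O(\eta))\kappa_\Gamma(\lambda)d+\gamma d/\lambda$.

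The map $p_j\mapsto r_j$ can be stored in constant space. Rounding down to multiples of $\eta/(2q)$ and normalizing turns any distribution $p$ into one of finitely many rational distributions $\hat p\le(1+\eta)p$. This increases both $f(p)$ and $f^\lambda(p)$ by a factor of at most $1+\eta$. We apply it to $p_j$ and to $r_j$, and we decrease $\lambda$ slightly to make $e^\lambda$ rational. ∎

We now show that no polynomial-time algorithm does better. The first step is to find finitely many distributions on which every rounding rule has a sufficiently likely large deviation.

**Lemma 8.** *Let $1\le\beta<\rho_\Gamma(\gamma)$. There are zero sets $Z_1,\dots,Z_m$ and rational distributions $p_i\in\Delta(Z_i)$ with the following property. For every choice of $r_i\in\Delta(Z_i)$, $i\in[m]$, there are $f_i\in\Gamma$ with $f_i(p_i)>0$, weights $w_i\ge0$, and distributions $t_i$ such that*
$$\sum_i w_if_i(p_i)=1,\qquad\sum_i w_if_i(t_i)\ge\beta,\qquad\sum_i w_i\,\mathrm{KL}(t_i\|r_i)\le\gamma.$$

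*Proof.* Choose $\varepsilon>0$ with $\beta+\varepsilon<\rho_\Gamma(\gamma)$. For $i\le m=\lceil\beta/\varepsilon\rceil$, put
$$\lambda_i=\frac{\gamma}{i\varepsilon},\qquad\kappa_i=\beta-(i-1)\varepsilon>0.$$
Then $\kappa_i+\gamma/\lambda_i<\rho_\Gamma(\gamma)$, so $\kappa_i<\kappa_\Gamma(\lambda_i)$.

Hence some distribution $p_i$ on some zero set $Z_i$ is not $(\lambda_i,\kappa_i)$-roundable. For $\kappa_i\ge1$ this holds by definition. For $\kappa_i<1$, take the zero set of an ambiguous entry, which exists by Lemma 5, and the point mass at a letter minimizing $\sum_{f\in\Gamma}f$ on it. This minimum is positive, so the point mass is not roundable. The roundable distributions form a closed set. We may therefore take $p_i$ rational and positive on all of $Z_i$.

Given $r_1,\dots,r_m$, choose $f_i\in\Gamma$ with
$$f_i^{\lambda_i}(r_i)>\kappa_if_i(p_i).\tag{4}$$
Then $f_i$ does not vanish identically on $Z_i$, so $f_i(p_i)>0$. Let $C\subseteq\mathbb R^2$ be the convex hull of the points
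$$\frac{1}{f_i(p_i)}\big(\mathrm{KL}(t\|r_i),\ f_i(t)\big),$$
where $i\in[m]$ and $t$ is a distribution on the support of $r_i$. The set $C$ is compact. A point $(x,y)\in C$ with $x\le\gamma$ and $y\ge\beta$ proves the lemma, because terms with the same index $i$ can be merged by convexity of $\mathrm{KL}$.

Suppose that there is no such point. Strict separation gives $a,b\ge0$ with $by-ax<b\beta-a\gamma$ on $C$. By compactness we may assume $a,b>0$. With $\lambda=b/a$, equation (1) yields
$$f_i^\lambda(r_i)<(\beta-\gamma/\lambda)f_i(p_i)\quad\text{for all }i.$$
In particular $\gamma/\lambda<\beta$, so $i=\lceil\gamma/(\lambda\varepsilon)\rceil$ lies in $[m]$. For this index, $\lambda\ge\lambda_i$ and $\beta-\gamma/\lambda\le\kappa_i$. This contradicts (4). ∎

In the reduction, the letters of a center describe a rounding rule at each vertex of a hypergraph. In a No-instance, some edge uses the same rule at all of its vertices, and Lemma 8 shows how to find a distant row for it. As in Feige's threshold for Set Cover [9], the gadgets are much larger than the hypergraph. This preserves the leading constant.

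**Theorem 9.** *Let $1\le\alpha<\rho_\Gamma(\gamma)$. It is NP-hard to distinguish matrices over $\Gamma$ of local radius at most $d$ from those of radius greater than $\alpha d$. This holds on instances of density at most $\gamma$. Without the density restriction, it holds for every sufficiently large constant $d$.*

By Lemma 5, this covers every ratio $1\le\alpha<\rho_\Gamma$ on unrestricted instances.

*Proof.* Fix $\alpha<\beta<\rho_\Gamma(\gamma)$ and apply Lemma 8. Let $z_i\in\Gamma$ have zero set $Z_i$. Let $K\ge2$ be a common denominator of the $p_i$, and let $\psi_i\colon[K]\to Z_i$ map the uniform distribution to $p_i$. Choose $Q\ge2$, then $\gamma'$, and then a small $\eta$ with $1/\eta\in\mathbb N$, so that for $\theta=Q/(Q+K)$,
$$\theta\beta>\alpha,\qquad\theta\gamma<\gamma'<\gamma,\qquad(1-3q\eta)^K>e^{\theta\gamma-\gamma'}.\tag{5}$$
Let $(V,E)$ be an instance from Theorem 2 for which, in the No case, every coloring with $\eta^{-qm}$ colors has a monochromatic edge.

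*Columns and admissible rows.* For each $u\in V$ and $i\in[m]$, create a block $(u,i)$ of $d/\eta$ columns. The *base row* has entry $z_i$ throughout every block $(u,i)$.

To form an *admissible row* for an edge $e$, choose $f_i\in\Gamma$ and integers $s_i\ge0$ with
$$(Q+K)K\sum_i s_if_i(p_i)\le d.\tag{6}$$
Then, in each block $(u,i)$ with $u\in e$, replace $s_i$ entries of the base row by $f_i$. The matrix will consist of the base row and some admissible rows.

*Signatures.* Consider an assignment of letters to a block $(u,i)$ with at most $qd$ letters outside $Z_i$. If $a\in Z_i$ occurs $n_a$ times, let $c_a=\max\{0,\lfloor n_a/d\rfloor-1\}$. Then $\sum_a c_a\ge1/\eta-3q$. Let $r_i\in\Delta(Z_i)$ be proportional to $(c_a)$. We call $(r_1,\dots,r_m)$ the *signature* of $u$. There are at most $\eta^{-qm}$ signatures, and they do not depend on $d$.

Suppose that we draw at most $d$ columns from this block without replacement. Given any previous draws, the next draw has letter $a$ with probability at least
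$$\eta c_a\ge(1-3q\eta)\,r_i(a).\tag{7}$$

*A random row.* Fix an assignment to the columns of an edge $e$ under which all vertices of $e$ have the same signature. Take $f_i,w_i,t_i$ for this signature from Lemma 8, and put
$$s_i=\Big\lfloor\frac{w_id}{(Q+K)K}\Big\rfloor.$$
Then (6) holds. Choose the replaced entries uniformly at random in each block. Since $f_i(p_i)\ge1/K$, we have $\sum_i w_i\le K$ and $s_i\le d$. There are $QKs_i=\theta w_id-O(1)$ draws with index $i$, and at most $Kd$ draws in total.

Suppose first that the drawn letters were independent, with distributions $r_i$. By the method of types [6, Theorem 11.1.4], their empirical distributions would be within $o(1)$ of the $t_i$ (for $w_i>0$) with probability at least $e^{-\theta\gamma d-o(d)}$. The row would then cost at least $\theta\beta d-o(d)$. By (7), the actual probability is smaller by a factor of at most $(1-3q\eta)^{-Kd}$. There are only finitely many signatures, so (5) implies the following for all $d$ above a constant $d_0$: the random row costs more than $\alpha d$ with probability at least $e^{-\gamma'd}$.

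*Selecting the rows.* An edge has $O(d)$ columns. It therefore has $2^{O(d)}$ assignments and $2^{O(d)}$ admissible rows, and we can list both. For each signature, consider the assignments giving this signature to all vertices of the edge. By averaging, some admissible row costs more than $\alpha d$ on at least an $e^{-\gamma'd}$ fraction of any set of them. Greedy selection thus covers them all with $O(de^{\gamma'd})$ rows.

Altogether $n\le1+O(|E|\,de^{\gamma'd})$, and the construction takes $O^*(2^{O(d)})$ time. We may use any constant $d\ge d_0$. Alternatively, $d=\lceil C\ln(|E|+2)\rceil$ with a large constant $C$ gives $\ln n\le\gamma d$. Both choices take polynomial time. We now prove correctness.

(Yes) Fill block $(u,i)$ with the letter $\psi_i(\chi(u))$. The base row costs zero. Each color occurs at most $Q+K$ times in an edge, so an admissible row costs at most $\sum_i s_i(Q+K)Kf_i(p_i)\le d$.

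(No) Suppose that $v$ has radius at most $\alpha d\le qd$. By the base row, at most $qd$ of its letters lie outside their zero sets. So every vertex has a signature. Some edge is monochromatic under the coloring by signatures, and one of its selected rows costs more than $\alpha d$. This is a contradiction. ∎

**Corollary 10.** *Over any alphabet with at least two letters, it is NP-hard to guarantee radius $\alpha d$ for MinRMC or MinLRMC at density at most $\gamma$ whenever $1\le\alpha<h(\gamma)$.*

*Proof.* Let $p$ be uniform on two letters. Any $r$ gives one of them probability at most $\frac12$. Hence $\kappa_\Gamma(\lambda)\ge\kappa(\lambda)$ for the function in (2). Now apply (3) and Theorem 9. ∎

A *min-max program with 0/1 costs* asks to select one vector from each of several given subsets of $\{0,1\}^n$ so that every coordinate of the sum is at most $d$. Randomized rounding achieves $\alpha d$ whenever $\alpha>1$ and $\alpha\ln\alpha-\alpha+1>(\ln n)/d$ [20, 21].

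**Corollary 11.** *If $\alpha>1$ and $\alpha\ln\alpha-\alpha+1<\gamma$, then it is NP-hard to guarantee $\alpha d$ for min-max programs with 0/1 costs and density at most $\gamma$.*

*Proof.* Let $\Gamma$ contain all functions $\Sigma\to\{0,1\}$, and let $p$ be uniform on $\Sigma$. Every $r$ has a letter of probability at least $1/q$. The indicator function of that letter shows
$$\lambda\kappa_\Gamma(\lambda)\ge q\ln\Big(1+\frac{e^\lambda-1}{q}\Big).$$
Choose $\beta>\alpha$ with $\beta\ln\beta-\beta+1<\gamma$. For $q>\beta$, maximizing over $\lambda$ gives
$$\lambda\beta-\lambda\kappa_\Gamma(\lambda)\le\beta\ln\beta+(q-\beta)\ln\frac{q-\beta}{q-1}.$$
The right side tends to $\beta\ln\beta-\beta+1$ as $q\to\infty$. Thus $\rho_\Gamma(\gamma)\ge\beta$ for large $q$, and Theorem 9 applies. ∎

The unrestricted threshold $\rho_\Gamma$ is easy to evaluate for common tables.

- **Metrics.** For an integer-valued metric on $\Sigma$, we have $\rho_\Gamma=1$ without missing entries and $\rho_\Gamma=2$ with them. For the upper bound, round to a letter of minimum expected distance to $p$ and use the triangle inequality. For the lower bound, take $p$ uniform on a closest pair.
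- **Ambiguity codes.** If an entry may be any nonempty set of acceptable letters, then the uniform distribution shows $\rho_\Gamma=q$. For DNA with IUPAC codes, the optimal ratio is 4.
- **Farthest String.** If one minimizes the maximum number of agreements with complete rows, then the zero sets have $q-1$ letters and $\rho_\Gamma=q-1$.

## 5 Polynomial radius $d\ge n^\tau$

We return to the Hamming table. When $d$ is polynomial in $n$, the union bound behind Lemma 1 can be beaten, because about $d$ rows can be protected by linear constraints. This idea comes from discrepancy theory [18, 23]. We use a deterministic walk in the style of Levy, Ramadas, and Rothvoss [16], with a quadratic correction as in Bansal's rounding [2]. Starting this walk from Lemma 3 gives the optimal constant.

**Theorem 12.** *Fix $0<\tau<1$ and $\varepsilon>0$. For MinRMC and MinLRMC with $d\ge n^\tau$, over any alphabet, one can guarantee radius $d+(\sqrt{1-\tau}+\varepsilon)\sqrt{d\ln n}$ in polynomial time.*

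*Proof.* Let $\eta$ be a small constant. We may assume that $n$ is large, since for bounded $n$ dynamic programming over the vectors of row costs is polynomial. Put
$$T=\lceil\eta^3n^\tau\rceil,\qquad\lambda=2\sqrt{\frac{\ln(n/T)}{d}},\qquad\mu=\frac{(1+\eta)^5\lambda}{2},\qquad\xi=\frac1{2q\ell}.$$
Note that $\lambda$ and $\mu$ tend to zero as $n$ grows.

Let $\varphi(c)=c+\mu c(1-c)$. For a fractional center $r$, define
$$c_{ij}=\mathbf S[i,j](r_j),\qquad X_i=\sum_j\varphi(c_{ij}),\qquad w_i=e^{\lambda X_i},\qquad\Phi=\sum_i w_i.$$
The *score* $X_i$ is an upper bound on the fractional cost of row $i$.

Call column $j$ *open* if two letters $a_j,b_j$ have probability at least $\xi$, and fix such a pair. A *step* $u$ moves probability $u_j$ from $a_j$ to $b_j$ in each open column. It changes $c_{ij}$ by $\sigma_{ij}u_j$, where $\sigma_{ij}\in\{0,\pm1\}$. Let $g_i$ be the vector with coordinates $g_{ij}=\varphi'(c_{ij})\sigma_{ij}$. Let $M=\sum_i w_ig_ig_i^{\mathsf T}$, and let $D$ be the diagonal part of $M$.

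> **Algorithm 1** (rounding for polynomial radius)
> 1. Find a fractional center of radius at most $d$, or answer No. Apply Lemma 3 with $\varphi$ to obtain $r$.
> 2. While there are at least $(1+\eta)(T+2)/\eta$ open columns:
>    - Find $u$ with $\xi/2\le\|u\|_2\le\xi$ and $u^{\mathsf T}Mu\le(1+\eta)u^{\mathsf T}Du$ that is orthogonal to $\sum_i w_ig_i$ and to the vectors $g_i$ of the $T$ rows with highest scores.
>    - Apply $u$ or $-u$, whichever makes $\sum_j\|r_j\|_2^2$ larger.
> 3. Give each column that is not open its most likely letter. Round the open columns by Lemma 1.

*The step exists.* Suppose that there are $m$ open columns. Coordinates with $D_{jj}=0$ contribute to neither quadratic form. On the other coordinates, $D^{-1/2}MD^{-1/2}$ is positive semidefinite with trace at most $m$. At most $m/(1+\eta)$ of its eigenvalues exceed $1+\eta$. Hence the quadratic inequality holds on a subspace of dimension at least $\eta m/(1+\eta)\ge T+2$. We impose only $T+1$ linear conditions on it.

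Every step increases $\sum_j\|r_j\|_2^2\le\ell$ by at least $\xi^2/2$, so there are polynomially many steps.

*The potential does not increase.* Since $|\varphi'|\le1+\eta$, a step changes $X_i$ by
$$\langle g_i,u\rangle-\mu\sum_j\sigma_{ij}^2u_j^2\ \le\ \langle g_i,u\rangle-\frac{\mu}{(1+\eta)^2}\sum_j g_{ij}^2u_j^2.\tag{8}$$
Here $|\langle g_i,u\rangle|\le1$. For sufficiently small $|x|$ and $y\ge0$, we have
$$e^{x-y}\le1+x+(1+\eta)\frac{x^2}2-\frac y{1+\eta}.$$
Apply this to $\lambda$ times the right side of (8), and sum with weights $w_i$. The linear terms cancel, so $\Phi$ changes by at most
$$\frac{(1+\eta)\lambda^2}{2}\,u^{\mathsf T}Mu-\frac{\lambda\mu}{(1+\eta)^3}\,u^{\mathsf T}Du\le0.$$

*The radius.* By Lemma 3, initially $X_i\le(1+\mu/2)d$. Thus $\Phi\le ne^{\lambda(1+\mu/2)d}$ throughout. By (8), a step does not increase the score of any of the $T$ protected rows. Every other row has $w_i\le\Phi/T$ before the step, and its score grows by at most one. At all times, therefore,
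$$X_i\le d+\frac{\mu d}2+\frac{\ln(n/T)}\lambda+1=d+(1+O(\eta))\sqrt{d\ln(n/T)}+1.$$

In the last line of the algorithm, the columns that are not open add at most $q\ell\xi\le1$. There are $m=O(\eta^2d)$ open columns. Hoeffding's lemma gives $f^{\lambda'}(r)\le f(r)+\lambda'/8$ for 0/1 costs. Lemma 1 with the best $\lambda'$ therefore adds at most $\sqrt{m\ln n}=O(\eta)\sqrt{d\ln n}$. Finally, $\ln(n/T)=(1-\tau)\ln n+O(1)$, which proves the bound.

For the implementation, keep $r$ and the weights to polynomially many bits, and find $u$ by symmetric Gaussian elimination. The errors over polynomially many steps are negligible. For MinLRMC, fix the known entries of a row as in Theorem 4. These columns are never open. ∎

The matching lower bound needs no missing entries.

**Theorem 13.** *Fix $0<\tau<1$ and $0<\varepsilon<\sqrt{1-\tau}$. Unless NP ⊆ BPP, no polynomial-time algorithm guarantees radius $d+(\sqrt{1-\tau}-\varepsilon)\sqrt{d\ln n}$ for binary Closest String with $d\ge n^\tau$. The same holds for MinLRMC.*

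*Proof.* We use the alphabet $\{\pm1\}$, so that $\delta(v,y)=(\ell-\langle v,y\rangle)/2$. Let $\eta$ be small, and take $(V,E)$ from Theorem 2 with this $\eta$, $K=2$, and $Q\ge2/\eta^2$.

The columns are $V\times\mathbb Z_B$ for an even number $B$. The columns belonging to one vertex form a block. Put
$$\ell=|V|B,\qquad n=\lfloor(\ell/2)^{1/\tau}\rfloor,\qquad\Theta=\sqrt{2(1-\tau)\ell\ln n}.$$
Choose an even $s\in[\eta\Theta/4,\eta\Theta/2]$, and let $d=\ell/2+s\ge n^\tau$. We take $B$ polynomially large, so that $s\le B$ and $4|E|B<n/2$. There are two kinds of rows.

- For each edge $e$ and each cyclic interval $X\subseteq\mathbb Z_B$ of length $s$, fix a sign pattern $z$ outside $e\times X$ that sums to zero in every block. Add the four rows that are constant on $e\times X$ and equal to $\pm z$ elsewhere.
- The remaining rows, more than $n/2$ of them, are independent and random. For each, choose a uniformly random perfect matching in every block. Give each matched pair opposite signs, oriented independently at random.

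(Yes) View $\chi$ as a $\pm1$ coloring and fill block $u$ with $\chi(u)$. This vector is orthogonal to the random rows. Since $|\sum_{u\in e}\chi(u)|\le2$, its inner product with any other row has absolute value at most $2s$. So the radius is at most $d$.

(No) We show that, with high probability, every $v$ has a row $y$ with $\langle v,y\rangle\le-(1-4\eta)\Theta$. Let $m_u$ be the mean of $v$ on block $u$.

Suppose that at least $\eta|V|$ vertices have $m_u>\eta$. These vertices contain an edge $e$. For some interval $X$, the sum of $v$ over $e\times X$ exceeds $2Qs\eta\ge\Theta$, and one of the four associated rows is as required. The same argument applies to $m_u<-\eta$.

Otherwise $\sum_u(1-m_u^2)\ge(1-3\eta)|V|$. For a random row, let $R\le\ell/2$ be the number of matched pairs on which $v$ takes two different values. Then
$$\mathbb E R\ge\sum_u\frac B4(1-m_u^2)\ge(1-3\eta)\frac\ell4.$$
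Hence $R\ge(1-4\eta)\ell/4$ with probability at least $\eta/2$.

Given the matchings, $\langle v,y\rangle$ is twice a sum of $R$ independent signs. Put $x=\sqrt{2(1-\eta)(1-\tau)\ln n}$. Since $x=o(R^{1/6})$, the normal approximation to the binomial tail [8, Section VII.6] applies. The sum is at most $-x\sqrt R$ with probability $n^{-(1-\eta)(1-\tau)-o(1)}$, and in that case $\langle v,y\rangle\le-(1-4\eta)\Theta$.

Since $\ell=O(n^\tau)$, all random rows fail for $v$ with probability at most
$$\exp\big(-n^{\tau+\eta(1-\tau)-o(1)}\big)\le4^{-\ell}.$$
A union bound over all $v$ shows that, with high probability, the radius is at least
$$\frac\ell2+(1-4\eta)\frac\Theta2\ \ge\ d+(1-5\eta-o(1))\sqrt{(1-\tau)d\ln n}.$$
This proves the claim for small $\eta$. For MinLRMC, replace one random row by a row of missing entries. ∎

## 6 Combined parameter $d+k$

Let $k$ now denote the maximum number of ambiguous entries in a row. The halving argument of Ma and Sun [19] extends to all tables once these entries are paid for separately. This generalizes the single-exponential algorithm of [14].

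**Theorem 14.** *For every $\Gamma$, the problem $\Gamma$-MinRMC can be solved in $O^*(2^{O(d+k)})$ time.*

*Proof.* Keep only letters whose cost vectors $(f(a))_{f\in\Gamma}$ are minimal in the coordinatewise order, with one letter per cost vector. This preserves the optimum. Afterwards, an entry that is not ambiguous has at most one zero.

Start with a vector $x$ that uses a zero of $\mathbf S[1,j]$ wherever one exists. Let $v$ be a solution, let $J=\{j\mid x[j]\ne v[j]\}$, and put $b=d+k$. Initially $|J|\le b$.

Suppose that $\delta(x,\mathbf S[i])>d$. Let $H$ consist of the columns where row $i$ is ambiguous or assigns positive cost to $x$. We have $\delta(x,\mathbf S[i])\le d+Wb$, so $|H|\le(W+1)b$. Branches violating this bound are discarded.

Changing $x$ into $v$ lowers the cost of row $i$. Each column of $J\setminus H$ raises this cost by at least one, and each column of $J\cap H$ lowers it by at most $W$. Hence $|J\setminus H|\le\theta|J|$ for $\theta=W/(W+1)$. We branch over the set $J\cap H$ and its letters in $v$, correct $x$, and repeat.

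In round $t\ge0$, the correct branch has $|J|\le b\theta^t$. We therefore change at most $b\theta^t$ letters, which gives at most $(eq(W+1)\theta^{-t})^{b\theta^t}$ choices, and we stop once $b\theta^t<1$. The product of these numbers is $2^{O(b)}$. ∎

**Corollary 15.** *Unless P = NP, the following are equivalent for every scoring table $\Gamma$.*

1. *No entry of $\Gamma$ is ambiguous.*
2. *$\Gamma$-MinRMC is fixed-parameter tractable with respect to $d$.*
3. *$\Gamma$-MinRMC has a PTAS.*
4. *$\Gamma$-MinLRMC is solvable in polynomial time.*

*Proof.* If no entry is ambiguous, then $k=0$ and $\rho_\Gamma=1$, so Theorems 7 and 14 give the other three statements. Otherwise $\rho_\Gamma>1$ by Lemma 5, and Theorem 9 with constant $d$ rules out all three. ∎

## 7 Conclusion

We determined the best polynomial-time approximation ratio for radius-constrained matrix completion, for every scoring table and every fixed density. For the Hamming distance, we also determined the best additive error at polynomial radius. Radius and local radius have the same thresholds, although their exact complexities can differ.

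Three questions remain open.

- Can Theorem 13 be proved by a deterministic reduction? This appears to require explicit covering codes of nearly optimal size.
- What is the optimal additive error for other tables without ambiguous entries, such as general metrics?
- For $d\ge n^{1-o(1)}$, our results do not identify the leading term. What is it, and how does it relate to the best constant in Spencer's theorem [23]?
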